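# Boosting is Optimal at Trading Accuracy for Simplicity: The Approximation Threshold for Small Voting Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting builds accurate voting classifiers, but large ones, and many heuristics try to induce or extract smaller votes. We determine how much can be gained in the worst case. Suppose that $m$ examples are classified without error by the majority of $s$ base classifiers from a given pool. Boosting finds a consistent vote with about $2s^2\ln m$ members. We prove that no polynomial-time algorithm can guarantee $(2-\eta)s^2\ln m$ members, for any $\eta>0$, unless $NP$ has randomized quasi-polynomial time algorithms. This holds even if the vote may use arbitrary real weights. Under the same assumption we obtain the tradeoff curve between simplicity and accuracy: with $\tau s^2$ members, the least error that can be guaranteed efficiently tends to the Gaussian tail $\Phi(-\sqrt\tau)$, which is the error of boost-by-majority. The threshold $2s^2\ln m$ also holds for pruning a given vote, and for votes of decision trees of any fixed depth.

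## 1. Introduction

A vote produced by boosting may be as large as the data it was built from (Margineantu & Dietterich, 1997). Two remedies have been pursued. One is to prune the vote afterwards (Margineantu & Dietterich, 1997; Akkerman, Ferry, Guyard, & Vidal, 2026). The other is to induce a small vote directly, as WIDC does for decision committees (Nock, 2002). Both rest on the hope that when a small accurate vote exists, something close to it can be found.

Finding the very smallest one is $NP$-Hard. Nock (2002) proves this for decision committees and for weighted votes of decision trees, and Tamon & Xiang (2000) prove it for a formulation of pruning. Such results leave a wide gap. If $s$ voters suffice, they exclude finding $s$ voters, whereas boosting guarantees only about $2s^2\ln m$. They do not tell whether squaring the size is a defect of boosting or a price that every efficient algorithm has to pay.

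Two other kinds of lower bound come close to this question. The first concerns the number of rounds needed to boost a weak learner (Freund, 1995; Alon, Gonen, Hazan, & Moran, 2023). These bounds are quadratic, or nearly so, in the inverse of the learner's advantage. They come from situations in which the available hypotheses admit no small accurate vote, so they do not address the search for one that exists. The second concerns sparse solutions of linear systems. Building on Arora, Babai, Stern, & Sweedyk (1997), Amaldi & Kann (1998) show that the number of nonzero variables, out of $N$, cannot be approximated within $2^{\log^{1-\epsilon}N}$ unless $NP$ has quasi-polynomial time algorithms. In these reductions the optimum $s$ is at least the number of vertices of a two-prover game, and the factor obtained is far smaller than $s$. To match boosting, the factor must exceed the optimum itself.

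## 2. Our Contribution

We show that the guarantee of boosting is the best possible, including the square, the logarithm and the constant 2. Boosting thus plays for small votes the role that the greedy algorithm plays for set cover (Lund & Yannakakis, 1994; Feige, 1998). It remains optimal when errors are allowed. For instance, on data that $s$ voters classify perfectly, an efficient algorithm limited to $s^2$ voters cannot guarantee an error below $15.8\%$. To guarantee $1\%$ it needs about $5.4s^2$ voters.

The result also locates the difficulty. WIDC first selects rules that partition the sample, and then computes their votes. Under our hypothesis, $O(s\log m)$ voters whose joint values determine the class can be found efficiently (Alon et al., 2023). The extra factor $s$ is therefore the cost of requiring that they be combined by a vote.

The main tool is a game that is sound against all assignments of signed weights to a bounded number of labels, where the bound is much larger than the number of vertices of the game. Several of its ingredients are borrowed:

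- Committing to a probabilistically checkable proof with a hash tree is due to Kilian (1992), after Merkle (1987). We replace the cryptographic hash by one derived from the lossless expanders of Kalev & Ta-Shma (2022).
- Berinde, Gilbert, Indyk, Karloff, & Strauss (2008) showed that lossless expansion prevents cancellation in sparse vectors.
- Soundness against short lists of labels was studied by Barto & Kozik (2022).
- Our product lemma follows the idea of Dinur & Steurer (2014) that a vector-valued notion of game value is multiplicative.

Our reduction is randomized and takes quasi-polynomial time. We do not obtain the threshold from $P\neq NP$ alone. The next two sections state the results, Section 5 gives the construction, and Appendix A contains the proofs.

## 3. Voting Classifiers

We are given a pool of $N$ base classifiers, called *voters*. An example is a pair $(o,c)$, where $o\in\{-1,+1\}^N$ lists the outputs of the voters and $c\in\{-1,+1\}$ is the class. A learning sample $LS$ is a list of $m$ examples.

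A *vote* is a pair $(y,\theta)\in\mathbb R^N\times\mathbb R$. It predicts $+1$ if $\langle y,o\rangle+\theta>0$, and $-1$ otherwise. Since $\theta$ is free, the convention for ties is immaterial. Its *size* is the number of nonzero entries of $y$. Its *error* is the fraction of $LS$ that it misclassifies, and it is *consistent* if this fraction is zero. For odd $s$, an *$s$-majority* is a vote with $s$ entries equal to 1, all others equal to 0, and $\theta=0$. We write $\Phi$ for the standard normal distribution function.

If an $s$-majority is consistent with $LS$, then under any distribution on $LS$ one of its members has accuracy at least $\frac12+\frac1{2s}$. Choosing the best voter of the pool is thus a weak learner, and boost-by-majority gives the following.

**Theorem 1 (Freund, 1995)** *Given $s$, $t$ and a sample consistent with an $s$-majority, one can find in time polynomial in $m,N,t$ an unweighted vote of $t$ voters, repetitions allowed, whose error is at most $\Pr[\mathrm{Bin}(t,\frac12+\frac1{2s})\le t/2]$. Ties count as errors.*

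This bound is at most $e^{-t/(2s^2)}$, so the vote is consistent as soon as $t>2s^2\ln m$. For $t=\lfloor\tau s^2\rfloor$, the bound tends to $\Phi(-\sqrt\tau)$ as $s$ grows.

## 4. Building Smaller Votes than Boosting is Hard

### 4.1 The Voters are Taken from a Pool

**Theorem 2** *There is a randomized algorithm that maps a 3-CNF formula of size $n$, in time $2^{(\log n)^{O(1)}}$, to an odd integer $s$ and a sample $LS$, with $n\le s\le N=m^{o(1)}$. If the formula is satisfiable, $LS$ is consistent with an $s$-majority. If it is not, then for any fixed $\eta\in(0,1)$ and $\tau>0$, with probability $1-o(1)$:*

*(a) every vote of size at most $\tau s^2$ has error at least $\Phi(-\sqrt\tau)-\eta$;*

*(b) for every $t\le(2-\eta)s^2\ln m$, every vote of size at most $t$ has error at least $c_\eta\, e^{-(1+\eta)t/(2s^2)}$, where $c_\eta>0$ depends only on $\eta$. In particular, no such vote is consistent.*

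**Proof:** Deferred to Appendix A. □

The size and error of a vote can be checked. An algorithm that beats (a) or (b) on samples consistent with an $s$-majority would therefore decide satisfiability.

**Corollary 1** *Assume that $NP$ does not have randomized quasi-polynomial time algorithms, and fix $\eta\in(0,1)$ and $\tau>0$. No randomized polynomial-time algorithm, given $s$ and a sample consistent with an $s$-majority, achieves either of the following with probability $2/3$ for all large $s$:*

- *a consistent vote of size at most $(2-\eta)s^2\ln m$;*
- *a vote of size at most $\tau s^2$ and error less than $\Phi(-\sqrt\tau)-\eta$.*

The corollary also covers pruning, where the input includes a consistent vote and the task is to keep and reweight few of its members. Indeed, run Theorem 1 on the sample with $t>2s^2\ln m$. If some example is not given a strict majority for its class, the formula is unsatisfiable. Otherwise, add $1/(2N)$ to every weight. This gives a consistent vote that contains the whole pool.

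### 4.2 The Voters are Decision Trees or Rules

In practice the pool is often implicit, and consists of all decision trees of a given depth. Theorem 1 still applies, because the best tree of fixed depth can be found by enumeration. The threshold does not move.

**Theorem 3** *Fix $d\ge1$ and $\eta\in(0,1)$, and make the assumption of Corollary 1. No randomized polynomial-time algorithm, given $s$ and $m$ examples consistent with a majority of $s$ decision trees of depth $d$, finds with probability $2/3$ a consistent vote of at most $(2-\eta)s^2\ln m$ trees of depth at most $d$. This holds even if the trees it outputs have arbitrary real values at their leaves.*

**Proof:** Deferred to Appendix A. □

A two-class decision committee is a vote of rules, each conditioned on a monomial. A rule with at most $d$ literals is a tree of depth at most $d$ with real leaves. Conversely, the majority built in the proof is a committee of $r=2^ds$ distinct rules with votes in $\{-1,+1\}$. So for monomials of any fixed length, the existence of a consistent committee with $r$ such rules does not allow one to find a consistent committee with $o(r^2\log m)$ rules.

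## 5. Overview of the Reduction

In our examples, the members of the hidden majority cancel exactly, except for one random member who announces the class. When the formula is unsatisfiable, no sparse vote can imitate this cancellation. Roughly, a vote of size $t$ and total weight 1 then receives a signal of $1/s$ and a noise of standard deviation at least $1/\sqrt t$. The ratio $\sqrt t/s$ is the quantity that appears in Theorem 2.

### 5.1 Games that are Sound against Sparse Weights

A *game* consists of a finite set $U$ of vertices, disjoint finite sets of labels $\Sigma_u$ ($u\in U$) with union $\Sigma$, and a finite set $E$ of tests. A test $e$ comes with two maps $\pi_e,\pi'_e:\Sigma\to\Omega$. Under each map, labels of distinct vertices must have distinct images. A *solution* is a set $S$ containing one label of each vertex, such that $\pi_e(S)=\pi'_e(S)$ for every $e$.

A *weighting* is a map from $\Sigma$ to a normed space. It is *$L$-sparse* if it has at most $L$ nonzero values. For two weightings $y,y'$, put

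$$y_e(\omega)=\Big\|\sum_{\sigma:\,\pi_e(\sigma)=\omega}y(\sigma)\Big\|,\qquad y'_e(\omega)=\Big\|\sum_{\sigma:\,\pi'_e(\sigma)=\omega}y'(\sigma)\Big\|.$$

With $e$ uniform in $E$, put $\nu(y)=\mathbb E_e\sum_\omega y_e(\omega)$ and $\nu'(y')=\mathbb E_e\sum_\omega y'_e(\omega)$. The game is *$(\lambda,L)$-sound* if all $L$-sparse weightings $y,y'$, with values in any normed spaces, satisfy

$$\mathbb E_e\sum_\omega\sqrt{y_e(\omega)\,y'_e(\omega)}\le\lambda\sqrt{\nu(y)\,\nu'(y')}.\tag{1}$$

In the *product* of two games, vertices, labels and tests are pairs, and the maps act coordinatewise. The product of two solutions is a solution.

**Lemma 1** *The product of a $(\lambda_1,L)$-sound game and a $(\lambda_2,L)$-sound game is $(\lambda_1\lambda_2,L)$-sound.*

**Proof:** Deferred to Appendix A. □

### 5.2 Building a Game from a Formula

#### 5.2.1 Sites and Parameters

We start from the following form of the PCP theorem (Feige, 1998). A 3-CNF formula can be transformed in polynomial time into one in which every clause has three distinct variables and every variable occurs in five clauses. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment falsifies a constant fraction of the new clauses. We make the number of clauses odd by adding, if necessary, five clauses on three new variables.

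Call each occurrence of a variable a *site*. The number $M$ of sites is odd, and we identify them with $\mathbb Z_M$. Site $i$ takes a value $w_i$ in the set $\Gamma_i$ of the seven satisfying assignments of its clause. Let the permutation $\kappa_1$ cycle through the three sites of each clause, and let $\kappa_2$ cycle through the five sites of each variable. Constraint $(1,i)$ says that sites $i$ and $\kappa_1(i)$ have the same value. Constraint $(2,i)$ says that $i$ and $\kappa_2(i)$ agree on their variable. We write constraint $(k,i)$ as

$$\phi_{k,i}(w_i)=\phi'_{k,i}(w_{\kappa_k(i)}).$$

If the formula is satisfiable, all constraints can be met. Conversely, if $w$ violates $v$ constraints, then reading each variable at its first site falsifies at most $5v$ clauses. So in the unsatisfiable case every $w$ violates at least $\gamma M$ constraints, for an absolute constant $\gamma>0$.

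Let $T=\Theta(\log n)$ be the least odd integer with $2^T\ge\max(M,n)$. We assume throughout that $n$ is large. Choose a prime $q\in[T^{14},2T^{14}]$, and set

$$L=2^{T^5},\qquad h=2T^5,\qquad D=4Th,\qquad \epsilon_0=hD/q=O(T^{-3}).$$

We view each $\Gamma_i$ as a subset of $\mathbb F_q$. For $z\in\mathbb F_q$, let $\alpha_z=(X-z)^h\in\mathbb F_q[X]$. The next lemma is a version of the theorem of Kalev & Ta-Shma (2022). We prove it by their method, which builds on Kopparty (2015).

**Lemma 2** *For any set $S$ of at most $L$ polynomials of degree less than $D$ over $\mathbb F_q$, there are decoders $\mathrm{Dec}_z$, $z\in\mathbb F_q$, such that each $f\in S$ satisfies $\mathrm{Dec}_z(f\bmod\alpha_z)=f$ for all but at most a fraction $\epsilon_0$ of the $z$.*

**Proof:** Deferred to Appendix A. □

Thus $(a,b)\mapsto a+\alpha_zb$ is a hash function with few collisions on any list of at most $L$ pairs fixed before $z$ is drawn. We use it in a binary tree whose leaves are the sites.

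#### 5.2.2 The Game

Let $r\in\mathbb F_q^T$, and let $i$ be a site with binary digits $i_1,\dots,i_T$. A *path* for $(r,i)$ is a tuple $p=(w,f_1,\dots,f_T)$, where $w\in\Gamma_i$ is its *symbol* and the $f_j$ are polynomials of degree at most $(T+1)h$. It determines $v_0=w$ and, for $j=1,\dots,T$,

$$(a_j,b_j)=\begin{cases}(v_{j-1},f_j)&\text{if }i_j=0,\\(f_j,v_{j-1})&\text{if }i_j=1,\end{cases}\qquad v_j=a_j+\alpha_{r_j}b_j.\tag{2}$$

All these polynomials have degree less than $D$. We call $v_T$ the *root* of the path.

A vertex of our game $G$ is a triple $(j,\ell,i)$. Here $j\in\{1,\dots,T\}$ is a *direction*, $\ell\subset\mathbb F_q^T$ is a line on which only coordinate $j$ varies, and $i$ is a site. The number of vertices, $Tq^{T-1}M$, is odd. A label of this vertex is a tuple

$$\sigma=\big(w,(f^0_l,f^1_l)_{l=1}^T\big),$$

where $w\in\Gamma_i$, the polynomials have degree at most $Th$, and $f^1_l=0$ for $l\le j$. At a point $r\in\ell$, the label defines the path $\sigma(r)$ with symbol $w$ and $f_l=f_l^0+\alpha_{r_j}f_l^1$. Note that the pair $(a_j,b_j)$ of $\sigma(r)$ is the same for all $r\in\ell$.

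A test consists of $z\in\mathbb F_q$, shifts $d\in\mathbb Z_T$ and $d'\in\mathbb Z_M$, and one of four types. For a label $\sigma$ of $(j,\ell,i)$, let $r$ be the unique point of $\ell$ whose coordinates sum to $z$, and let $\rho$ be the root of $\sigma(r)$. Table 1 defines the two maps.

| Type | $\pi_e(\sigma)$ | $\pi'_e(\sigma)$ |
|---|---|---|
| path | $(j,r,i,\sigma(r))$ | $(j-d,r,i,\sigma(r))$ |
| root | $(j,r,i,\rho)$ | $(j,r,i-d',\rho)$ |
| constraint $k\in\{1,2\}$ | $(j,r,i,\rho,\phi_{k,i}(w))$ | $(j,r,i',\rho,\phi'_{k,i'}(w))$, where $i'=\kappa_k^{-1}(i)$ |

Table 1: The tests of $G$. Directions are taken modulo $T$.

**Lemma 3** *If the formula is satisfiable, $G$ has a solution. Otherwise, $G$ is $(1-\Omega(T^{-2}),L)$-sound.*

**Proof:** Deferred to Appendix A. □

### 5.3 Building the Examples

Take the product of $T^3$ copies of $G$, and write $U,\Sigma,E$ for its vertices, labels and tests. By Lemmas 1 and 3, it has a solution if the formula is satisfiable. Otherwise it is $(\lambda,L)$-sound with $\lambda=e^{-\Omega(T)}$. The number $|U|$ is odd, and

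$$|U|=2^{O(T^4\log T)},\qquad n\le|E|=2^{O(T^4)},\qquad|\Sigma|=2^{O(T^{10}\log T)}.$$

Let $R=2|E|^3+1$. The voters are the pairs $(k,\sigma)\in\mathbb Z_R\times\Sigma$, and we call $k$ the *copy* of the voter. Set $s=R|U|$ and $m=2^{T^{11}}$. Then $N=R|\Sigma|=m^{o(1)}$, and

$$2s^2\ln m=2^{O(T^4\log T)}\le L.\tag{3}$$

Every vote considered in Theorem 2 is therefore $L$-sparse. The sample $LS$ consists of $m$ independent examples drawn from the following distribution $\mathcal D$.

1. Draw the class $c$, a copy $k_0$ and a vertex $u_0$, uniformly and independently.
2. In copy $k_0$, all labels of $u_0$ output $c$. The other vertices are split into two equal halves, by a rule depending only on $u_0$. The labels of one half output $+1$, and those of the other output $-1$.
3. For $l=1,\dots,(R-1)/2$, draw independently a uniform test $e_l$ and a uniform function $g_l:\Omega\to\{-1,+1\}$. Voter $(k_0+2l-1,\sigma)$ outputs $g_l(\pi_{e_l}(\sigma))$, and voter $(k_0+2l,\sigma)$ outputs $-g_l(\pi'_{e_l}(\sigma))$.

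The whole construction takes time $2^{O(T^{11})}$. The constant 2 in the threshold comes from the following estimate, proved by a standard change of measure.

**Lemma 4** *Let $\beta\in\mathbb R^t$ be nonzero, let $\xi_1,\dots,\xi_t$ be independent uniform signs, and let $0<x\le\frac12$ and $0<\eta<1$. Then*

$$\Pr\Big[\sum_j\beta_j\xi_j>x\|\beta\|_1\Big]\ge12^{-1-1/\eta}\exp\Big(-\frac{(1+\eta)\,t x^2}{2(1-x)}\Big).$$

**Proof:** Deferred to Appendix A. □

## 6. Conclusion

Even when a small and perfectly accurate vote exists, an efficient algorithm must in the worst case give up simplicity or accuracy, at the rate already achieved by boost-by-majority. Induction and pruning heuristics can do better only by exploiting further properties of the data. Two questions remain open: whether the threshold follows from $P\ne NP$, and what replaces it for rules of unbounded length.

# Appendix A

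## Proof of Lemma 1

Let $y,y'$ be $L$-sparse weightings of the product. Fix a test $e_2$ and an image $\omega_2$ of the second game, and define

$$x(\sigma_1)=\sum_{\pi_{e_2}(\sigma_2)=\omega_2}y(\sigma_1,\sigma_2).$$

Define $x'$ likewise from $y'$ and $\pi'_{e_2}$. These weightings of the first game are $L$-sparse, so

$$\mathbb E_{e_1}\sum_{\omega_1}\sqrt{y_{(e_1,e_2)}(\omega_1,\omega_2)\,y'_{(e_1,e_2)}(\omega_1,\omega_2)}\le\lambda_1\sqrt{\nu(x)\nu'(x')}.\tag{4}$$

Now let $Y(\sigma_2)$ be the family of vectors $\sum_{\pi_{e_1}(\sigma_1)=\omega_1}y(\sigma_1,\sigma_2)$, indexed by $(e_1,\omega_1)$. Give such families the norm $\mathbb E_{e_1}\sum_{\omega_1}\|\cdot\|$. Then $Y$ is an $L$-sparse weighting of the second game, with $Y_{e_2}(\omega_2)=\nu(x)$ and $\nu(Y)=\nu(y)$. The same holds for $Y'$, defined from $y'$ and $\pi'$. Sum (4) over $\omega_2$, average over $e_2$, and apply (1) to $Y,Y'$. □

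## Proof of Lemma 2

We may assume $S\neq\emptyset$. For a multilinear $Q\in\mathbb F_q[Y_0,\dots,Y_{h-1}]$, write $Q[f]=Q(f,f',\dots,f^{(h-1)})$. For $f\in S$ this is a polynomial in $X$ of degree less than $hD$. Requiring $Q[f]=0$ for all $f\in S$ imposes at most $LhD<2^h$ homogeneous linear conditions on the $2^h$ coefficients of $Q$. Let $Q_0$ be a nonzero solution.

As long as $Q_{k-1}$ is not constant, let $Y_j$ be its variable of highest index, and write $Q_{k-1}=Y_jQ_k+R_k$, where $Q_k$ and $R_k$ involve only $Y_0,\dots,Y_{j-1}$. The sequence ends with a nonzero constant. For $f\in S$, let $k(f)\ge1$ be the least $k$ with $Q_k[f]\ne0$. Call $z$ *good* for $f$ if $Q_{k(f)}[f](z)\ne0$. Fewer than $hD$ values of $z$ are not good for $f$.

Suppose that $z$ is good for two distinct $f,g\in S$ with $f\equiv g\pmod{\alpha_z}$. Then $Q_k[f](z)=Q_k[g](z)$ for every $k$. The first index $k$ at which this value is nonzero equals both $k(f)$ and $k(g)$. Fix this $k$, and let $Y_j$ be the highest variable of $Q_{k-1}$.

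Let $b$ be the order of vanishing of $f-g$ at $z$, so that $j<h\le b<q$. Since $q$ is prime, $f^{(j)}-g^{(j)}$ vanishes at $z$ to order exactly $b-j$. The differences of lower derivatives vanish to higher order. Hence

$$0=Q_{k-1}[f]-Q_{k-1}[g]\equiv(f^{(j)}-g^{(j)})\,Q_k[f]\not\equiv0\pmod{(X-z)^{b-j+1}},$$

a contradiction. So each residue modulo $\alpha_z$ comes from at most one $f\in S$ for which $z$ is good. Let $\mathrm{Dec}_z$ return this $f$ when it exists. □

## Proof of Lemma 3

• Suppose that $(w_i)$ meets all constraints. Put $w_i=0$ for the $T$-bit strings $i$ that are not sites. For $(r,i)$, take the path with symbol $w_i$ and

$$f_l=\sum_{i'}w_{i'}\prod_{a<l}\alpha_{r_a}^{\,i'_a},$$

where $i'$ ranges over the strings that differ from $i$ in digit $l$ and agree with it in all later digits. By induction in (2), its root is $\sum_{i'}w_{i'}\prod_{a\le T}\alpha_{r_a}^{\,i'_a}$, summed over all strings. This does not depend on $i$.

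On a line of direction $j$, each $f_l$ is affine in $\alpha_{r_j}$, with coefficients of degree at most $Th$, and it is constant if $l\le j$. These paths therefore define one label per vertex. For each $j$ and $z$, the lines of direction $j$ correspond bijectively to the points with coordinate sum $z$. The shifts and the $\kappa_k$ are permutations. So in every row of Table 1, the chosen labels have the same set of images under both maps.

• Suppose that the formula is unsatisfiable. Let $y,y'$ be $L$-sparse and not both zero, and put

$$\Delta=\mathbb E_e\sum_\omega|y_e(\omega)-y'_e(\omega)|,\qquad Z=\sum_\sigma\big(\|y(\sigma)\|+\|y'(\sigma)\|\big).$$

We first prove that $\Delta\ge\delta Z$ for some $\delta=\Omega(1/T)$. Scale both weightings so that $Z=2T$, and put $\zeta=\Delta+T^2\epsilon_0$. As $T^2\epsilon_0=o(1)$, it suffices to show that $\zeta=\Omega(1)$. All constants hidden in $O(\zeta)$ are absolute. Conditioned on any one type of test, the expectation defining $\Delta$ is at most $4\Delta$. We use the following consequence of the triangle inequality.

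$(\ast)$ If at most one term of a sum of vectors is unmarked, then the norm of the sum and the sum of the norms differ by at most twice the total norm of the marked terms.

For a label $\sigma$ of $(j,\ell,i)$ and a point $r\in\ell$, give the pair $(\sigma,r)$ the mass $\|y(\sigma)\|/q$. The factor $1/q$ accounts for the average over $z$. Mapping the pairs of direction $j$ to the triples $(r,i,\sigma(r))$ gives a measure $P_j$ on triples. Define $P'_j$ from $y'$ in the same way.

*Step 1: all directions give nearly the same measure.* At each vertex, and for each $l$, apply Lemma 2 to the polynomials $f^0_l$ of the labels in the support of $y$. Mark $(\sigma,r)$ if some $f_l^0$ is not recovered from $f_l\bmod\alpha_{r_j}=f^0_l\bmod\alpha_{r_j}$. Do the same separately for $y'$. The marked mass is at most $T\epsilon_0Z=O(\zeta)$.

An unmarked pair is determined by its direction and its triple, since we can decode $f_l^0$ and then compute $f_l^1=(f_l-f_l^0)/\alpha_{r_j}$. By $(\ast)$, the path tests give

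$$\frac1T\sum_{j,j'}\|P_j-P'_{j'}\|_1=O(\zeta).$$

Let $P=\frac1T\sum_jP_j$. By convexity and the triangle inequality,

$$\sum_j\|P'_j-P\|_1+\sum_j\|P_j-P\|_1=O(\zeta).\tag{5}$$

Since $Z=2T$, the total mass of $P$ is at least $1-O(\zeta)$.

*Step 2: the root determines the path.* At each vertex $(j,\ell,i)$, apply Lemma 2 to the polynomials $a_j$ of the labels in the support of $y$. Recall that they do not depend on $r\in\ell$. Let $F_j$ be the set of triples $(r,i,p)$ for which this decoder, taken on the line of direction $j$ through $r$, does not return $a_j$ when given $v_j\bmod\alpha_{r_j}$. Since $v_j\equiv a_j\pmod{\alpha_{r_j}}$, we have $P_j(F_j)\le\epsilon_0\|P_j\|_1$. For $F=\bigcup_jF_j$, (5) gives

$$P(F)\le\sum_j\big(P_j(F_j)+\|P_j-P\|_1\big)=O(\zeta).\tag{6}$$

For each $(r,i,\rho)$, at most one triple $(r,i,p)$ outside $F$ has root $\rho$. Indeed, $v_j$ determines $a_j$ by decoding, then $b_j$ by division, and hence $f_j$ and $v_{j-1}$. This applies successively to $j=T,\dots,1$.

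*Step 3: the roots define assignments.* Consider the root and constraint tests, and keep only the terms of direction 1. Mark also the pairs of that direction whose triple lies in $F$. By (5) and (6), the marked mass remains $O(\zeta)$. For each of $y$ and $y'$, each $(r,i,\rho)$ now has at most one unmarked pair of direction 1. By $(\ast)$ and (5), we may replace $y_e$ and $y'_e$ by the corresponding masses under $P$, at a total cost of $O(\zeta)$.

Write $P(r,i,\rho)$ for the mass of the triples $(r,i,p)$ with root $\rho$, and $P_F(r,i,\rho)$ for the part of it in $F$. Let $\bar P(r,\rho)$ be the average of $P(r,i,\rho)$ over $i$. The root tests, by convexity in the average over $d'$, give

$$\sum_{r,i,\rho}|P(r,i,\rho)-\bar P(r,\rho)|=O(\zeta).\tag{7}$$

The constraint tests give, for $k=1,2$,

$$\sum_{r,i,\rho,x}\big|P(r,i,\rho;\ \phi_{k,i}(w)=x)-P(r,\kappa_k(i),\rho;\ \phi'_{k,i}(w)=x)\big|=O(\zeta),\tag{8}$$

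where the condition after the semicolon restricts the symbol of the path.

For each $(r,\rho)$, define an assignment $w^{r,\rho}$. Site $i$ receives the symbol of the path outside $F$ with root $\rho$, or any element of $\Gamma_i$ if there is no such path. Suppose that this assignment violates constraint $(k,i)$. The term of (8) with $x=\phi_{k,i}(w_i^{r,\rho})$ is then at least

$$P(r,i,\rho)-P_F(r,i,\rho)-P_F(r,\kappa_k(i),\rho).$$

By (6) and (8), the sum of $P(r,i,\rho)$ over all such $(r,\rho,k,i)$ is $O(\zeta)$. On the other hand, every $w^{r,\rho}$ violates at least $\gamma M$ constraints. By (7), the same sum is at least

$$\gamma M\sum_{r,\rho}\bar P(r,\rho)-O(\zeta)=\gamma\|P\|_1-O(\zeta)\ge\gamma-O(\zeta).$$

Hence $\zeta=\Omega(1)$, which proves $\Delta\ge\delta Z$.

*Step 4: soundness.* Inequality (1) is trivial if $\nu(y)\nu'(y')=0$. Otherwise, scale $y$ and $y'$ separately so that $\nu(y)=\nu'(y')=1$. Then $Z\ge2$, so $\Delta\ge2\delta$. Let $\lambda_0$ be the left side of (1). Writing $|a-b|=|\sqrt a-\sqrt b|\,(\sqrt a+\sqrt b)$, the Cauchy–Schwarz inequality gives $\Delta^2\le(2-2\lambda_0)(2+2\lambda_0)$. Therefore $\lambda_0\le\sqrt{1-\delta^2}$. □

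## Proof of Lemma 4

By symmetry we may assume $\beta_j\ge0$. Let $\mathcal A$ be the event of the lemma. Let $\mathbb Q$ be the law under which the signs are independent with mean $x$, and put $W=\sum_j\beta_j(\xi_j-x)$. Then $\mathcal A=\{W>0\}$.

Under $\mathbb Q$, each $\xi_j$ has kurtosis $(1+3x^2)/(1-x^2)\le3$, so $\mathbb EW^4\le3(\mathbb EW^2)^2$. Hölder's inequality gives $(\mathbb E|W|)^2\ge(\mathbb EW^2)^3/\mathbb EW^4\ge\mathbb EW^2/3$. Since $W$ has mean zero,

$$\mathbb Q(\mathcal A)\ge\frac{(\mathbb E\max(W,0))^2}{\mathbb EW^2}=\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac1{12}.$$

The density of $\mathbb Q$ with respect to the uniform law is $\Lambda=\prod_j(1+x\xi_j)$. Under the uniform law, Taylor's formula gives

$$\mathbb E\Lambda^{1+\eta}=\Big(\frac{(1+x)^{1+\eta}+(1-x)^{1+\eta}}2\Big)^t\le\exp\Big(\frac{\eta(1+\eta)\,tx^2}{2(1-x)}\Big).$$

By Hölder's inequality, $\mathbb Q(\mathcal A)^{1+\eta}\le\Pr[\mathcal A]^\eta\,\mathbb E\Lambda^{1+\eta}$. The lemma follows. □

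## Proof of Theorem 2

• Suppose that the game has a solution $S$, and consider the $s$ voters of $\mathbb Z_R\times S$. Their outputs sum to zero on each pair of copies, because $\pi_e(S)=\pi'_e(S)$ and both maps are injective on $S$. On copy $k_0$ they sum to $c$. Their majority is therefore consistent with $LS$.

• Suppose that the game is $(\lambda,L)$-sound. Fix a vote $(y,\theta)$ of size at most $t\le2s^2\ln m$. We first bound its error under $\mathcal D$. All $o(1)$ terms are uniform over such votes.

*Step 1: signal and noise.* Condition on $k_0$, $u_0$ and the tests $e_l$. The score of the vote is $cb+\theta'+V$. Here $\theta'$ is a constant, $b=\sum_{\sigma\in\Sigma_{u_0}}y(k_0,\sigma)$, and $V=\sum_{l,\omega}\beta_{l,\omega}\,g_l(\omega)$, with

$$\beta_{l,\omega}=\sum_{\pi_{e_l}(\sigma)=\omega}y(k_0+2l-1,\sigma)-\sum_{\pi'_{e_l}(\sigma)=\omega}y(k_0+2l,\sigma).$$

At most $t$ of these coefficients are nonzero, and $V$ is independent of $c$. The prediction depends on $c$ only when $V$ lies in $I=(-\theta'-|b|,\,-\theta'+|b|\,]$. Hence

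$$\text{conditional error}\ \ge\ \tfrac12\Pr[V\notin I].\tag{9}$$

*Step 2: the signal is small.* Let $H_k=\sum_u|\sum_{\sigma\in\Sigma_u}y(k,\sigma)|$. Let $B$ be the $|E|^2$-th largest of the $H_k$, and put

$$A=\sum_k\min(H_k,B)\ge|E|^2B,\qquad\mu=A/s.$$

The event $\mathcal G_1=\{H_{k_0}\le B\}$ has probability at least $1-|E|^2/R=1-o(1)$, and

$$\mathbb E\big[\,|b|\,\mathbf 1_{\mathcal G_1}\big]\le\mu.\tag{10}$$

If $B=0$, then $b=0$ on $\mathcal G_1$ and the error is at least $\frac12-o(1)$. This implies both bounds (11) and (13) below, so we assume $B>0$.

*Step 3: the noise is large.* Fix $k_0$, and let $Y_l=\sum_\omega|\beta_{l,\omega}|$, which is a function of $e_l$. Let $k$ and $k+1$ be the two copies in pair $l$, and let $x,x'$ be the restrictions of $y$ to them. They are $L$-sparse by (3). Since distinct vertices have disjoint images, $\nu(x)\ge H_k$ and $\nu'(x')\ge H_{k+1}$. With $e=e_l$,

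$$|\beta_{l,\omega}|\ge|x_e(\omega)-x'_e(\omega)|\ge x_e(\omega)+x'_e(\omega)-2\sqrt{x_e(\omega)x'_e(\omega)}.$$

By (1), it follows that $\mathbb EY_l\ge(1-\lambda)(\nu(x)+\nu'(x'))\ge(1-\lambda)(H_k+H_{k+1})$.

Multiply $Y_l$ by a constant in $[0,1]$ to obtain a variable $\hat Y_l$ of mean $(1-\lambda)\big(\min(H_k,B)+\min(H_{k+1},B)\big)$. It is a nonnegative function of a uniform element of $E$, so

$$0\le\hat Y_l\le2|E|B\le2A/|E|.$$

The $\hat Y_l$ are independent. Their sum has mean between $(1-\lambda)(A-B)$ and $A$, and variance at most $2A^2/|E|$. By Chebyshev's inequality, there is an event $\mathcal G_2$ of probability $1-o(1)$ on which

$$\|\beta\|_1\ge\sum_l\hat Y_l\ge(1-o(1))\,s\mu.$$

*Step 4: the bound for (b).* Fix a small $\eta'>0$. By (10) and Markov's inequality, with probability at least $\eta'/2-o(1)$, both $\mathcal G_1$ and $\mathcal G_2$ hold and $|b|\le(1+\eta')\mu$. In that case $|b|\le\frac{1+2\eta'}{s}\|\beta\|_1$.

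The interval $I$ cannot meet both $(-\infty,-|b|)$ and $(|b|,\infty)$, and $V$ is symmetric. So $\Pr[V\notin I]\ge\Pr[V>|b|]$. Apply Lemma 4 with parameters $(1+2\eta')/s$ and $\eta'$. If $\eta'$ is small enough in terms of $\eta$, then (9) gives a constant $c_\eta>0$ such that

$$\text{error under }\mathcal D\ \ge\ 2c_\eta\,e^{-(1+\eta/2)t/(2s^2)}.\tag{11}$$

*Step 5: the bound for (a).* Let $t\le\tau s^2$. We claim that on $\mathcal G_1\cap\mathcal G_2$,

$$\tfrac12\Pr[V\notin I]\ge\Phi(-\sqrt\tau\,|b|/\mu)-o(1).\tag{12}$$

This is trivial if $|b|>T^{1/8}\mu$, so assume otherwise. Call a coefficient *large* if its absolute value exceeds $\mu T^{-1/4}$. There are two cases.

1. At least $T$ coefficients are large. By the Littlewood–Offord inequality (Erdős, 1945), $V$ falls in any given interval of length $\mu T^{-1/4}$ with probability $O(T^{-1/2})$. Since $O(T^{3/8})$ such intervals cover $I$, we get $\Pr[V\in I]=o(1)$, and (12) holds.

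2. Fewer than $T$ coefficients are large. Let $V'$ be the part of $V$ coming from the pairs $l$ with no large coefficient. Its coefficients have $\ell_1$ norm at least $\sum_l\hat Y_l-2TA/|E|\ge(1-o(1))s\mu$. At most $\tau s^2$ of them are nonzero, so $V'$ has standard deviation $\varsigma\ge(1-o(1))\mu/\sqrt\tau$. Each coefficient is $o(\varsigma)$. By the Berry–Esseen theorem, $V'$ falls in any given interval of length $2|b|$ with probability at most $1-2\Phi(-|b|/\varsigma)+o(1)$. As $V-V'$ is independent of $V'$, the same holds for $V$. This gives (12).

The function $z\mapsto\Phi(-z)$ is convex and decreasing on $[0,\infty)$. By (9), (10), (12) and Jensen's inequality,

$$\text{error under }\mathcal D\ \ge\ \mathbb E\,\Phi\big(-\sqrt\tau\,|b|\mathbf 1_{\mathcal G_1}/\mu\big)-o(1)\ \ge\ \Phi(-\sqrt\tau)-o(1).\tag{13}$$

*Step 6: from $\mathcal D$ to the sample.* There are $2^{O(t^2)}$ threshold functions of $t$ Boolean variables. So the votes of size at most $t_0=\lfloor 2s^2\ln m\rfloor$ compute at most $N^{t_0}2^{O(t_0^2)}=\exp(m^{o(1)})$ distinct functions.

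By Hoeffding's inequality, a given function has sample error more than $\eta/2$ below its error under $\mathcal D$ with probability at most $e^{-\eta^2m/2}$. A union bound and (13) prove (a).

For $t\le(2-\eta)s^2\ln m$, the error $p$ in (11) is at least $2c_\eta m^{-1+\eta^2/4}$. By the Chernoff bound, the sample error is below $p/2$ with probability at most $e^{-pm/8}=\exp(-\Omega(m^{\eta^2/4}))$. A union bound proves (b). □

## Proof of Theorem 3

Start from the sample of Theorem 2, and replace voter $i$ by a block of variables $x_{i,1},\dots,x_{i,d}$. Take an explicit $d^2$-wise independent family of uniform sign vectors $\xi=(\xi_{i,l})_{i\le N,\,l<d}$, of size $N^{O(d^2)}$ (Alon, Babai, & Itai, 1986). Replace each example $(o,c)$ by one example $(x,c)$ for each $\xi$, where

$$x_{i,l}=\xi_{i,l}\quad(l<d),\qquad x_{i,d}=o_i\prod_{l<d}\xi_{i,l}.$$

The new sample has $m'=m^{1+o(1)}$ examples. The product of block $i$ equals $o_i$, and a tree of depth $d$ computes it. A consistent $s$-majority thus becomes a consistent majority of $s$ trees.

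Conversely, expand a tree of depth at most $d$ as a multilinear polynomial. Its degree is at most $d$. A nonconstant monomial that is not a whole block meets some block in a nonempty proper subset. For fixed $o$, it is therefore, up to sign, a nonempty product of at most $d^2$ of the $\xi_{i,l}$, and it averages to zero. Every monomial of degree $d$ contains the variable at the root of the tree, so at most one whole block occurs. The average of the tree over $\xi$ is thus an affine function of a single $o_i$.

Averaging the score of a consistent vote of $t$ trees over $\xi$ now gives a vote of size at most $t$ that is consistent with the original sample. Since $(2-\eta)\ln m'\le(2-\eta/2)\ln m$, Theorem 2(b) shows that the algorithm of the statement would decide satisfiability in randomized quasi-polynomial time. □
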